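# Exact Minimax Risks and Sharp Thresholds for Clustering and Signal Recovery under Block Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-group clustering and signal recovery when the mean consists of contiguous blocks. Su and Qiu (2025) found the exponents of the minimax boundaries for this problem. We find exact limiting risks and sharp constants, for tensors of any order $q$. For dense signals, clustering is governed by one number $\lambda$, computed from the autocorrelations of the blocks. For $p$ variables and equal blocks of volume $b$, the effective dimension is $(3/2)^q p/b$. In the densest regime we determine the limiting minimax clustering risk, and attain it in polynomial time without knowing the sizes, number or strength of the blocks. We also obtain the limiting minimax risk of signal recovery. In the moderately dense regime both tasks are solvable in polynomial time when $\lambda>1$, while for $\lambda<1$ polynomials of degree $p^{\delta}$ are asymptotically no better than trivial estimators. No conjecture is used. The computational boundaries of Su and Qiu are shown to be attainable for tensors, which they left open.

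## 1 Introduction

In climate, imaging and copy number data, the variables that separate two groups of observations often occupy contiguous regions. Pooling neighbouring variables then lowers the signal strength needed for clustering. This paper determines the exact size of that gain.

Jin et al. (2017) derived the phase diagram for sparse means without blocks. Su and Qiu (2025) extended it to blocks, and proposed CFA-PCA and MA-PCA to reach the computational boundaries. Their main results (Theorems 5 and 6 and Corollary 1) locate the boundaries up to factors $p^{o(1)}$. At that resolution the shapes of the blocks are invisible, and the risk on a boundary is undetermined. Attainability for tensors was conjectured there.

Exact results are known without blocks. Ndaoud (2022) found the exact recovery threshold for unstructured means, and Miolane (2017) found the Bayes risk in proportional dimension. The closest work is Montanari and Wu (2022). For means with independent coordinates and diverging aspect ratio, they relate the problem to the spiked Wigner model, which was solved by Deshpande et al. (2017) and Lelarge and Miolane (2019). Block means are polynomially sparse and strongly dependent. A minimax theory also needs a least favourable prior and a procedure that works for every placement of the blocks.

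The computational bounds of Su and Qiu, like those of Löffler et al. (2022), pass through a testing problem and the low-degree conjecture. A standard general form of that conjecture was disproved by Mao (2026), with an example unrelated to mixtures. Unconditional bounds for polynomial estimators go back to Schramm and Wein (2022). Sohn and Wein (2025) made them sharp for spiked Wigner and related models, and Even et al. (2025) did so for unstructured mixtures. For sparse clustering, the bounds of Even et al. (2025) and Tsirkas et al. (2026) lose polylogarithmic factors.

We improve the main results of Su and Qiu in three ways.

1. Where their statistical and computational boundaries coincide, we replace the exponent by the limiting minimax risk and attain it in polynomial time. One exception, for very unbalanced groups, is stated in Section 5.
2. On the rest of the dense regime we find the sharp constant in the computational threshold, with an unconditional lower bound for polynomials of degree $p^\delta$.
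3. All results hold for tensors, and the dense clustering risk is also obtained for blocks of arbitrary shape.

Section 2 gives the setting. Sections 3 and 4 treat sparse and dense signals. Section 5 contains the lower bounds and the resulting phase diagram, and Section 6 treats general shapes. Proofs are in the Supplementary Material.

## 2 Problem setting

Variables are indexed by $[p_1]\times\dots\times[p_q]$, where $q$ is fixed, $p=\prod_t p_t$ and $\log p_t\asymp\log p$. Labels $\ell_i=\pm1$ are IID with $\mathbb P(\ell_i=1)=\varpi/(1+\varpi)$, for a fixed $\varpi>0$. Let $x_i=\varpi^{-1/2}$ if $\ell_i=1$ and $x_i=-\varpi^{1/2}$ otherwise, so $x_i$ has mean 0 and variance 1. We observe the $n\times p$ matrix
$$X=x\nu^\top+Z,\qquad \nu=\sqrt\varpi\,\mu, \tag{2.1}$$
where $Z$ has IID $N(0,1)$ entries. This is the model of the minimax theorems of Su and Qiu.

Fix $\alpha,\beta,\theta>0$ with $\alpha+\beta<1$ and $\alpha+\theta<1$. Put
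$$n=\lfloor p^\theta\rfloor,\quad b_t=p_t^\alpha,\quad b=p^\alpha,\quad m=\lfloor p^{1-\alpha-\beta}\rfloor,\quad c_1=\tfrac{1-\theta-\alpha}2,\quad c_2=1-\tfrac\theta2-\alpha .$$
Signals are dense if $\beta<(1-\alpha)/2$ and sparse otherwise.

For $g\le m$ let $h_g=\tau\mathbb 1_{B_g}$, where $\tau=\tau_p>0$ and $B_g$ is a box with sides $\lfloor\rho_{gt}b_t\rfloor$, $C_0^{-1}\le\rho_{gt}\le C_0$. The class $\mathcal U$ consists of all
$$\mu=\sum_{g=1}^m e_g\,h_g(\cdot-z_g),\qquad e_g=\pm1,$$
whose blocks $I_g=B_g+z_g$ lie in the grid, in any order, and are separated. Separation means that points of different blocks differ by more than $\rho_0b_t\log p$ in some mode $t$, for a fixed $\rho_0>0$. With $\mathcal S=\bigcup_gI_g$, the risks are
$$\mathrm{Hamm}_{\rm clu}=\mathbb E\min_{s=\pm1}\frac{|\{i:\hat\ell_i\ne s\ell_i\}|}{n},\qquad \mathrm{Hamm}_{\rm sig}=\frac{\mathbb E|\hat{\mathcal S}\triangle\mathcal S|}{|\mathcal S|}.$$
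We minimize over the sign inside the expectation, since $\mu$ and $-\mu$ are indistinguishable when $\varpi=1$.

Define
$$A_g(u)=\sum_jh_g(j)h_g(j+u),\qquad A=\sum_gA_g,\qquad \lambda_p=\frac{n\varpi^2}{p}\sum_{u\in\mathbb Z^q}A(u)^2 . \tag{2.2}$$
If all $\rho_{gt}=1$, then $\lambda_p\sim(2/3)^q\,n\varpi^2\|\mu\|^4\,b/p$. In general $\|A\|^2\asymp m^2b^3\tau^4$, so
$$nb\tau^2\asymp\sqrt{\lambda_p}\,p^{\beta-c_1},\qquad \sqrt n\,b\tau^2\asymp\sqrt{\lambda_p}\,p^{\beta-(1-\alpha)/2}. \tag{2.3}$$
For signal recovery, let $\mathcal H_p(z)$ be the fraction of $\mathcal S$ lying in blocks with $n\varpi\tau^2|I_g|\le z\log p$.

The limiting risks are expressed through the scalar channel
$$y=\sqrt\gamma\,x_1+g,\qquad g\sim N(0,1). \tag{2.4}$$
Let $R(\gamma)$ be the Bayes error for $\ell_1$, with $R(0)=\min(1,\varpi)/(1+\varpi)$ and $R(\infty)=0$. Let $F(v;\gamma)=\mathbb E(x_1\mid\sqrt\gamma\,y=v)$ and $Q(\gamma)=\mathbb E\{\mathbb E(x_1\mid y)^2\}$. For $\lambda>1$, let $\gamma(\lambda)$ be the positive solution of
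$$\gamma=\lambda Q(\gamma),$$
which is unique by Lemma 1. Set $\gamma(\lambda)=0$ for $\lambda\le1$ and $\gamma(\infty)=\infty$. For $\varpi=1$ we have $R(\gamma)=\Phi(-\sqrt\gamma)$ and $Q(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma g)$.

We use the standard device of Gaussian splitting (see, e.g., Brennan et al., 2018). For an independent copy $Z^*$ of $Z$, the matrices $\sqrt\eta X+\sqrt{1-\eta}Z^*$ and $\sqrt{1-\eta}X-\sqrt\eta Z^*$ are independent given $x$. They follow (2.1) with $\tau^2$ multiplied by $\eta$ and $1-\eta$. We call them copies with shares $\eta$ and $1-\eta$.

Throughout, $J=\lceil\log\log p\rceil$, $C$ is a constant that may change, and $\|\cdot\|_2$ is the operator norm. A GOE matrix is a symmetric $n\times n$ matrix with density proportional to $\exp(-n\|G\|_F^2/4)$.

## 3 Methods for sparse block signals

We combine $\chi^2$ screening (Jin et al., 2017) with scanning (Arias-Castro et al., 2005; Jeng et al., 2010). The procedure uses the parameters of the class.

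**Scan.** Cut $[p_t]$ into consecutive intervals of length $\lfloor b_t/J\rfloor$, the last possibly shorter. A *candidate* is a box whose sides are unions of at most $J^2$ consecutive intervals. Two candidates are *neighbours* if they contain points that differ by at most $Jb_t$ in every mode $t$. Given scores $V(I)$, select $I$ if its score exceeds $t_p=\sqrt{2\beta\log p}+1$ and the scores of all its neighbours. Let $\hat{\mathcal S}$ be the union of the selected boxes, and $P$ the projection on the span of their indicators.

**PCA step.** Given a copy $X$ with $\gamma=\|\nu\|^2$, let $\xi$ be the top unit eigenvector of $XPX^\top$, signed so that $(1-\varpi)\sum_i\xi_i^3\ge0$. Apply the Bayes rule of (2.4) to each $y_i=\sqrt{n(1+\gamma)}\,\xi_i$.

**Algorithm 1.** Let $\eta=\min\{1/2,(\log p/(nb^2\tau^4))^{1/4}\}$. On a copy with share $\eta$, scan with
$$V(I)=(\|X\mathbb 1_I\|^2/|I|-n)/\sqrt{2n}.$$
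Apply the PCA step to the other copy.

**Theorem 1.** *If $nb^2\tau^4/\log p\to\infty$, Algorithm 1 has $\sup_{\mathcal U}\mathrm{Hamm}_{\rm sig}\to0$. If also $\liminf\|\mu\|>0$, then $\sup_{\mathcal U}\mathrm{Hamm}_{\rm clu}\le R(\varpi\|\mu\|^2)+o(1)$.*

The clustering bound is the error of an oracle who knows $\mu$. The guarantee for CFA-PCA, which allows more general noise, requires $nb^2\tau^4\gtrsim\log^2p$ and concerns consistency only.

## 4 Methods for dense block signals

For a nonzero positive semidefinite $p\times p$ matrix $W$, put
$$S_W=\frac{XWX^\top-\operatorname{tr}(W)I}{\sqrt n\,\|W\|_F},\qquad \zeta_W=\frac{\sqrt n\,\nu^\top W\nu}{\|W\|_F},\qquad \delta_W=\frac{\sqrt n\,\|W\|_2}{\|W\|_F}.$$
When $\delta_W$ is small, $S_W$ is close to $\zeta_Wxx^\top/n$ plus a GOE matrix (Lemma 4). We want a filter $W$ with $\zeta_W^2\approx\lambda_p$, without knowing $A$.

Let $\mathcal W$ be the family of matrices $W_{jj'}=w(j-j')$ with
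$$w(u)=\prod_t\Big(1-\frac{|u_t|}{L_t}\Big)_+\ \sum_{i=1}^J\cos\Big(\pi\sum_t\frac{k_{it}u_t}{L_t}\Big). \tag{4.1}$$
Here the $L_t\le p_t/2$ are powers of two with $\prod_tL_t\le p/(n\log p)$, and the $k_{it}$ are integers with $|k_{it}|\le J$. The family has $p^{o(1)}$ members.

**Algorithm 2** (with an integer parameter $T\ge3$).

1. Among the $S_W$, $W\in\mathcal W$, let $S$ have the largest top eigenvalue $\omega$, with unit eigenvector $\xi$.
2. If $\omega\le2+1/T$, return a constant label. If $\omega>T$, return $\operatorname{sign}(\xi)$.
3. Otherwise define $\hat\lambda>1$ and $\hat\varpi>0$ by
$$\hat\lambda^{1/2}+\hat\lambda^{-1/2}=\omega,\qquad \frac{1-\hat\varpi}{\sqrt{\hat\varpi}}=\frac{\sqrt n\sum_i\xi_i^3}{(1-1/\hat\lambda)^{3/2}} .$$
4. With $F,Q$ computed from $\hat\varpi$, run the approximate message passing (AMP) iteration of Montanari and Venkataramanan (2021). Start from $\gamma_0=\hat\lambda-1$, $v^0=(n\hat\lambda\gamma_0)^{1/2}\xi$ and $u^{-1}=v^0/\hat\lambda$, and set
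$$u^k=F(v^k;\gamma_k),\qquad v^{k+1}=\hat\lambda^{1/2}Su^k-\frac{\hat\lambda}n\sum_iF'(v_i^k;\gamma_k)\,u^{k-1},\qquad\gamma_{k+1}=\hat\lambda Q(\gamma_k).$$
5. Return $\hat\ell_i=\operatorname{sign}\{u_i^T-(1-\hat\varpi)/(2\sqrt{\hat\varpi})\}$.

The algorithm runs in polynomial time and uses none of $\alpha,\beta,\tau,\varpi,\rho_{gt}$.

**Theorem 2.** *If $\lambda_p\to\lambda\in[0,\infty]$, Algorithm 2 satisfies*
$$\limsup_{T\to\infty}\ \limsup_{p\to\infty}\ \sup_{\mathcal U}\mathrm{Hamm}_{\rm clu}\le R(\gamma(\lambda)).$$
*If $\lambda=\infty$, the risk tends to zero for each fixed $T$.*

At this resolution MA-PCA is not optimal. Take $q=\varpi=1$, blocks of length $b$ and $\lambda\in(1,\infty)$. A moving average of length $b/2$ or $2b$ has $\zeta_W^2\to25\lambda/32$. Length $b$ has $\zeta_W^2\to\lambda$, and Lemma 4 with (P1) and (P5) below gives it the limiting error $\Phi(-\sqrt{\lambda-1})$. This exceeds $R(\gamma(\lambda))$, because $Q(\gamma)>\gamma/(1+\gamma)$.

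**Algorithm 3.** If $\beta\le c_1$, form two copies with shares $1/J$ and $1-1/J$. If $\beta>c_1$, form three with shares $1-2/J$, $1/J$, $1/J$. Compute $\xi$ from the first copy by step 1 of Algorithm 2. On the second copy, scan with $V(I)=|\xi^\top X\mathbb 1_I|/\sqrt{|I|}$. If there is a third copy, apply the PCA step to it.

**Theorem 3.** *Algorithm 3 has the following properties.*

*(i) If $\beta\le c_1$, then $\sup_{\mathcal U}\mathrm{Hamm}_{\rm sig}\le\mathcal H_p(2\beta+\epsilon)+o(1)$ for every $\epsilon>0$.*

*(ii) If $c_1<\beta<(1-\alpha)/2$ and $\liminf\lambda_p>1$, both risks tend to zero uniformly on $\mathcal U$.*

## 5 Minimax lower bounds

Let $\mathcal M_{\rm clu}$ and $\mathcal M_{\rm sig}$ be the minimax risks over $\mathcal U$, among all procedures that may know the parameters of the class. Consider the condition
$$\lambda>1\qquad\text{or}\qquad 2-\sqrt3\le\varpi\le2+\sqrt3 . \tag{5.1}$$

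**Theorem 4.** *(i) If $\beta<c_1$, $\lambda_p\to\lambda\in(0,\infty)$ and (5.1) holds, then $\liminf\mathcal M_{\rm clu}\ge R(\gamma(\lambda))$.*

*(ii) For all $\beta$ and $\epsilon>0$, $\mathcal M_{\rm clu}\ge R(\varpi\|\mu\|^2)-o(1)$ and $\mathcal M_{\rm sig}\ge\mathcal H_p(2\beta-\epsilon)-o(1)$.*

**Theorem 5.** *Suppose $\limsup\lambda_p<1$ and $\sqrt n\,b\tau^2\le p^{-\epsilon}$ for some $\epsilon>0$. There are a prior on $\mathcal U$ and $\delta>0$ such that all polynomials $f,f_j$ in $X$ of degree at most $p^\delta$ satisfy*
$$\mathbb E(f-x_1x_2)^2\ge1-C/n,\qquad\sum_j\mathbb E\big(f_j-\mathbb 1\{j\in\mathcal S\}\big)^2\ge(1-o(1))|\mathcal S|.$$

The zero polynomial has errors $1$ and $|\mathcal S|$. By (2.3), the second hypothesis follows from the first for dense signals.

For $\tau=p^{-r}$, the computational boundaries of Su and Qiu are as follows.

| | dense signals | sparse signals |
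|---|---|---|
| $\tilde\eta^{\rm clu}$ | $(1+\theta+\alpha-2\beta)/4$ | $\min\{\theta/4+\alpha/2,\ (1-\beta)/2\}$ |
| $\tilde\eta^{\rm sig}$ | $\min\{(\theta+\alpha)/2,\ (1+\theta+\alpha-2\beta)/4\}$ | $\theta/4+\alpha/2$ |

**Corollary 1.** *The following hold for every tensor order $q$. The limits in (a), (b) and (d) are attained in polynomial time, to within any fixed $\epsilon>0$.*

*(a) Under the conditions of Theorem 4(i), $\mathcal M_{\rm clu}\to R(\gamma(\lambda))$.*

*(b) If $\beta\le c_1$ and $\mathcal H_p\to\mathcal H$ near $2\beta$, with $\mathcal H$ continuous at $2\beta$, then $\mathcal M_{\rm sig}\to\mathcal H(2\beta)$. For blocks of volume $b$, the risk drops from 1 to 0 at $n\varpi b\tau^2=2\beta\log p$.*

*(c) Let $c_1<\beta<(1-\alpha)/2$ and $\lambda_p\to\lambda$. For $\lambda>1$ both tasks are solved consistently in polynomial time. For $\lambda<1$ polynomials of degree $p^\delta$ have asymptotically trivial error for both.*

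*(d) If $\beta>c_2$ and $\liminf\|\mu\|>0$, then $\mathcal M_{\rm clu}=R(\varpi\|\mu\|^2)+o(1)$.*

*(e) Let $\tau=p^{-r}$. Each task is solved consistently in polynomial time if $r$ is below its boundary $\tilde\eta$. If $r$ is above it, Theorem 4(ii) or Theorem 5 rules out consistency for all procedures or for polynomials of degree $p^\delta$, respectively.*

Part (e) establishes the attainability for tensors anticipated by Su and Qiu, with different procedures from theirs. The scope of the results is limited in three ways.

- Theorem 5 concerns polynomials, not all polynomial-time algorithms.
- We do not find a sharp constant on the segment $r=\theta/4+\alpha/2$, nor statistical constants inside the computational gap.
- We do not determine the risk in (a) when (5.1) fails, although Theorem 5 covers $\lambda<1$ for every $\varpi$.

## 6 Extensions to blocks of general shape

Now let each $h_g$ be any nonnegative array supported in $\prod_t[1,C_0b_t]$, with at least $b/C_0$ nonzero entries, all in $[\tau/C_0,C_0\tau]$. Define $\mathcal U$ and $\lambda_p$ as before. The blocks may have irregular outlines and varying heights.

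**Theorem 6.** *Theorems 4(i) and 5 hold for this class. Suppose $\lambda_p\to\lambda$, and run Algorithm 2 with a constant $J$ and all frequencies $|k_{it}|\le L_t$. For every $\epsilon>0$ there are $J,T$ for which this polynomial-time procedure has $\limsup_p\sup_{\mathcal U}\mathrm{Hamm}_{\rm clu}\le R(\gamma(\lambda))+\epsilon$.*

Thus the limiting minimax risk in Corollary 1(a) depends on the shapes only through (2.2).

# Supplementary Material

## S1 Preliminaries

We use four published results. Below, $G$ is GOE and independent of $x$.

**(P1)** (Benaych-Georges and Nadakuditi, 2011.) The top eigenvalue of $\zeta xx^\top/n+G$ tends to $\varphi(\zeta)$, where $\varphi=2$ on $[0,1]$ and $\varphi(\zeta)=\zeta+1/\zeta$ beyond. The second eigenvalue tends to 2. For $\zeta>1$ the top unit eigenvector has $\langle\xi,x\rangle^2/n\to1-\zeta^{-2}$.

**(P2)** (Montanari and Venkataramanan, 2021, Theorem 2; for the initial term $u^{-1}$ see Feng et al., 2022, Section 3.2.) Let $\lambda>1$. Run step 4 of Algorithm 2 on $\sqrt\lambda\,xx^\top/n+G$, with the true $\lambda,\varpi$ and $\langle\xi,x\rangle\ge0$. For fixed $k$, the empirical law of $(x_i,v_i^k)$ converges in Wasserstein-2 distance to the law of $(x_1,\gamma_kx_1+\sqrt{\gamma_k}g)$.

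**(P3)** (Lelarge and Miolane, 2019, Theorem 1; the diagonal contributes $O(1)$.) Put
$$\mathcal E_z(x',Y)=\frac{\sqrt z}2x'^\top Yx'-\frac{z\|x'\|^4}{4n},\qquad\Lambda_z(Y)=\log\mathbb E_{x'}e^{\mathcal E_z(x',Y)},$$
where $x'$ has the law of $x$. Then
$$\frac1n\mathbb E\Lambda_z(\sqrt z\,xx^\top/n+G)\to\Lambda(z):=\max_{\gamma\ge0}\Big\{\frac12\int_0^\gamma Q-\frac{\gamma^2}{4z}\Big\}.$$

**(P4)** (Schramm and Wein, 2022, Theorem 2.2.) Observe $\Theta+Z$, with $Z$ standard Gaussian and independent of $(y,\Theta)$. Every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f-y)^2\ge\mathbb Ey^2-\sum_{d=0}^D\frac1{d!}\sum_{e_1,\dots,e_d}\kappa(y,\Theta_{e_1},\dots,\Theta_{e_d})^2,$$
where $\kappa$ denotes the joint cumulant.

We also need a consequence of rotational invariance.

**(P5)** Let $\xi$ be a random unit vector with $\langle\xi,x\rangle/\sqrt n\to\rho$, whose law given $x$ is invariant under rotations fixing $x$. Its component orthogonal to $x$ has a uniform direction, which can be written as a normalized Gaussian vector. So the empirical law of $(x_i,\sqrt n\xi_i)$ converges, with all moments, to that of $(x_1,\rho x_1+\sqrt{1-\rho^2}g)$. In particular $\sqrt n\sum_i\xi_i^3\to\rho^3(1-\varpi)/\sqrt\varpi$.

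All our eigenvectors have this invariance once signed so that $\langle\xi,x\rangle\ge0$. Indeed, $X\mapsto OX$ preserves the law of $X$ given $x$ when $Ox=x$.

The next lemma is auxiliary. Its statement was proposed by Caltagirone et al. (2016, Conjecture 6), and we include a proof to keep the paper self-contained.

**Lemma 1.** *For $\lambda>1$, $\gamma=\lambda Q(\gamma)$ has exactly one positive solution. Under (5.1), $\gamma(\lambda)$ is the unique maximizer in $\Lambda(\lambda)$.*

*Proof.* Put $h=\frac12\log\varpi$, $z=\gamma\cosh^2h$ and $s_k(z)=e^{-z/2}\mathbb E\operatorname{sech}^k(h+\sqrt zg)$. Half the posterior log-odds has density $e^{-z/2}\cosh(y)/\cosh(h)$ with respect to $N(h,z)$. Given its value $y$, the posterior variance is $\cosh^2h\operatorname{sech}^2y$. Hence $1-Q=s_1\cosh h$.

The heat equation gives $2s_k'=(k^2-1)s_k-k(k+1)s_{k+2}$. Therefore $Q'(0)=1$, and $Q''$ has the sign of $\Delta=2s_3-3s_5$. At a zero of $\Delta$ we have $2\Delta'=90s_7-48s_3$. We claim this is negative. At $z=0$ this follows from $s_7/s_3=4/9$.

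For $z>0$ let $c=|h|/z$, and consider on $(0,\infty)$ the probability densities
$$f_0=\operatorname{sech}^2y,\qquad f_1\propto\operatorname{sech}^3(y)\,e^{-y^2/2z}\cosh(cy).$$
The function $w=\operatorname{sech}^2y$ has mean $2/3$ under both. Its second moment is $8/15$ under $f_0$ and $s_7/s_3$ under $f_1$. Also
$$\frac{(\log f_1/f_0)'}{y}=-\frac1z+\int_1^c\Big\{\frac{\tanh ay}y+a\operatorname{sech}^2ay\Big\}da,$$
which is negative if $c\le1$ and strictly decreasing if $c>1$. So $f_1/f_0$ is strictly unimodal. Since $f_1-f_0$ is orthogonal to $1$ and $w$, its signs are exactly $-,+,-$, with changes at some values $w_1,w_2$ of $w$. Then $\int(w-w_1)(w-w_2)(f_1-f_0)<0$, so $s_7/s_3<8/15$. This proves the claim.

Thus the bounded function $Q$ is convex on an initial interval and strictly concave afterwards. The initial interval is trivial when $\Delta(0)\le0$, that is, when $2-\sqrt3\le\varpi\le2+\sqrt3$. Under (5.1), $\lambda Q(\gamma)-\gamma$ is therefore positive on $(0,\gamma(\lambda))$ and negative beyond. ∎

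Since $Q$ is increasing, for $\lambda>1$ the iterates $\gamma_k=\gamma_k(\lambda)$ increase with $\lambda$ and converge to $\gamma(\lambda)$.

## S2 Proof of Theorem 1

We treat the two scores together, conditionally on $x$ and, for the second, on $\xi$.

- For the $\chi^2$ score, put $E_g=\|x\|^2\varpi\tau^2|I_g|/\sqrt{2n}$ and $k=2$.
- For $V(I)=|\langle Y,\mathbb 1_I\rangle|/\sqrt{|I|}$ with $Y\sim N(a\mu,I)$, put $E_g=|a|\tau\sqrt{|I_g|}$ and $k=1$.

**Lemma 2.** *For fixed $\epsilon>0$, the conditional signal risk of the scan is at most $o(1)$ plus the fraction of $\mathcal S$ in blocks with $E_g<(1+\epsilon)t_p$. If there are no such blocks, then $\operatorname{rank}P\le2m$ with probability tending to 1, and $\|P\mu\|/\|\mu\|\to1$ in probability.*

*Proof.* There are at most $J^Cp/b$ candidates. Each has volume at most $J^qb$ and at most $J^C$ neighbours. By Gaussian and $\chi^2$ tail bounds, a candidate missing $\mathcal S$ exceeds $t_p$ with probability at most $2p^{-\beta}e^{-(t_p-1)/2}$. The expected number of such selections is $o(m)$, and their expected volume is $o(|\mathcal S|)$.

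Fix $g$. The candidates meeting $I_g$ are mutual neighbours, and neither they nor their neighbours meet another block. Put $c(I)=|I\cap I_g|/\sqrt{|I||I_g|}$. Some candidate has $c(I)=1-o(1)$. With probability at least $1-J^Ce^{-c\sqrt{\log p}}$, for a constant $c>0$, both of the following hold:

- every candidate meeting $I_g$ has $V(I)=E_gc(I)^k+o(E_g+t_p)$;
- none of their neighbours that miss $\mathcal S$ exceeds $t_p$.

For the $\chi^2$ score, the cross term is a standard normal variable times $O(n^{-1/4}\sqrt{E_g})$, so it is covered by the error term.

On this event, a selected $I$ meeting $I_g$ forces $E_g\ge t_p/2$. Maximality then gives $c(I)=1-o(1)$, so $|I\triangle I_g|=o(|I_g|)$. If $E_g\ge(1+\epsilon)t_p$, the best candidate meeting $I_g$ is selected, as ties have probability zero. Off the event, block $g$ costs at most $CJ^qb$. Summing over $g$ gives the risk bound. The claims on $P$ follow because selected boxes are disjoint and at most one meets each block. ∎

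**Lemma 3.** *Let $P$ be independent of the noise, with the two properties in Lemma 2. If $\gamma=\|\nu\|^2$ is bounded away from zero and $\gamma\gg\sqrt{m/n}$, the PCA step has risk $R(\gamma)+o(1)$.*

*Proof.* Pass to a subsequence on which $\gamma$ converges in $(0,\infty]$. If $\gamma\to\infty$, then
$$XPX^\top-\operatorname{rank}(P)I=\|P\nu\|^2xx^\top+O_P(n\sqrt\gamma+n+\sqrt{nm})$$
in operator norm. The error is $o_P(n\gamma)$, so $\langle\xi,x\rangle^2/n\to1$.

If $\gamma$ stays bounded, then $m=o(n)$ and $PX^\top XP/n=P+P\nu\nu^\top P+o_P(1)$. The top right singular vector of $XP$ approaches $\pm e$, where $e=P\nu/\|P\nu\|$. Since $Xe=\|P\nu\|x+N(0,I_n)$, we get $\langle\xi,x\rangle^2/n=\gamma/(1+\gamma)+o_P(1)$.

In both cases (P5) gives the limit law of $(x_i,\sqrt n\xi_i)$, and shows that the sign rule orients $\xi$ correctly when $\varpi\ne1$. The risk follows. ∎

In Algorithm 1, $\eta\to0$, and the first copy has $E_g\asymp\eta\sqrt n\,b\tau^2\gg t_p$. Also $\|\mu\|^2\asymp mb\tau^2\gg m/\sqrt n$. Lemmas 2 and 3 prove Theorem 1. ∎

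## S3 Proof of Theorem 2

The following coupling uses a martingale embedding, in the spirit of Eldan et al. (2020).

**Lemma 4.** *If $\delta_W\le1$, there is a GOE matrix $G_W$, independent of $(x,\nu)$, such that with probability at least $1-Ce^{-n}$,*
$$\|S_W-\zeta_Wxx^\top/n-G_W\|_2\le C\sqrt{\delta_W}\,(1+\sqrt{\zeta_W}).$$

*Proof.* Normalize $\|W\|_F=1$ and write $\delta=\delta_W$. Let $Z_s$ be a matrix Brownian motion with $Z_1=Z$. Itô's formula gives
$$ZWZ^\top-\operatorname{tr}(W)I=M+M^\top,\qquad M=\int_0^1dZ_s\,WZ_s^\top.$$
As $\operatorname{rank}W\ge n$, the matrix $\Gamma_s=(Z_sW^2Z_s^\top)^{1/2}$ is almost surely invertible for each $s>0$. By Lévy's characterization, $dB_s=dZ_sWZ_s^\top\Gamma_s^{-1}$ defines a standard $n\times n$ Brownian motion, and $M=\int_0^1dB_s\Gamma_s$. Put $M_0=\int_0^1\sqrt s\,dB_s$. Then $G_W=(M_0+M_0^\top)/\sqrt n$ is GOE.

For a unit vector $v$, we have $v^\top(\Gamma_s^2-sI)v=\sum_kw_k^2(\beta_k(s)^2-s)$. Here the $\beta_k$ are independent Brownian motions and the $w_k$ are the eigenvalues of $W$. Both $\sum_kw_k^4$ and $\max_kw_k^2$ are at most $\delta^2/n$. The maximal Bernstein inequality and a $1/4$-net of the sphere give, with probability at least $1-2e^{-n}$,
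$$\sup_{s\le1}\|\Gamma_s-\sqrt sI\|_2^2\le\sup_{s\le1}\|\Gamma_s^2-sI\|_2\le C\delta .$$
On this event, for unit $u,v$, the martingale ending at $u^\top(M-M_0)v$ has quadratic variation at most $C\delta$. The exponential martingale inequality and a second net give $\|M-M_0\|_2\le C\sqrt{n\delta}$, outside a further event of probability $2e^{-n}$.

The cross terms of $S_W$ have norm at most $2\|x\|\|ZW\nu\|/\sqrt n$. With probability at least $1-e^{-n}$ this is at most $C\sqrt n\|W\nu\|$. Finally, $n\|W\nu\|^2\le n\|W\|_2\,\nu^\top W\nu=\delta\zeta_W$. ∎

The next proof uses Maurey's sampling argument (Pisier, 1981), applied to frequencies as in Rahimi and Recht (2007).

**Lemma 5.** *Every $W\in\mathcal W$ is positive semidefinite with $\delta_W^2\le4^q/\log p$. Uniformly on $\mathcal U$, $\max_{\mathcal W}\zeta_W^2\ge(1-o(1))\lambda_p$.*

*Proof.* Both factors in (4.1) are positive definite functions, hence so is their product. The bound on $\delta_W$ follows from
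$$\|W\|_2^2\le\|w\|_1^2\le2^q\|w\|^2\prod_tL_t,\qquad 2^{-q}p\|w\|^2\le\|W\|_F^2\le p\|w\|^2.$$

Choose $L_t/b_t\in[J^{1/2q},2J^{1/2q})$. This is admissible since $\alpha+\theta<1$. Fourier inversion on $\prod_t\mathbb Z/(2L_t)$ gives, on the window $\{|u_t|<L_t\text{ for all }t\}$,
$$A(u)=A(0)\,\mathbb E\cos\Big(\pi\sum_tk_tu_t/L_t\Big).$$
The random frequency $k$ has law proportional to $\sum_g|\hat h_g(k)|^2$. For boxes, the Dirichlet kernel bound gives $\mathbb P(k_t=j)\le CL_t/(b_tj^2)$ for $0<|j|\le L_t$. Hence $\mathbb P(\|k\|_\infty>J)\le CJ^{-1/2}$.

Draw $J$ independent frequencies, and replace those with $\|k\|_\infty>J$ by zero. Let $\tilde w$ be $A(0)$ times the average of their cosines. Then $\mathbb E(\tilde w(u)-A(u))^2\le CA(0)^2/J$ on the window. The window has $O(\sqrt J\,b)$ points, and $bA(0)^2\asymp\|A\|^2$. So some draw has squared error at most $CJ^{-1/2}\|A\|^2$ on the window.

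The taper in (4.1) is at most 1, and equals $1-O(J^{-1/2q})$ on the support of $A$. Thus some $w$ satisfies $\langle w,A\rangle\ge(1-o(1))\|w\|\|A\|$. By separation, $\mu^\top W\mu=\langle w,A\rangle$. Together with $\|W\|_F^2\le p\|w\|^2$, this proves the claim. ∎

*Proof of Theorem 2.* Take any sequence $\mu\in\mathcal U$, and pass to a subsequence on which $\max_{\mathcal W}\zeta_W\to\zeta$. By Lemma 5, $\zeta\in[\sqrt\lambda,\infty]$. Condition on labels whose empirical law converges. With probability tending to 1, Lemma 4 and $\|G_W\|_2\le3$ hold for all $W\in\mathcal W$.

If $\zeta=\infty$, the top eigenvalue of $S_W$ is $(1+o(1))\zeta_W+O(1)$, uniformly in $W$. So the selected $\zeta_W$ diverges, and the Davis–Kahan theorem gives $\langle\xi,x\rangle^2/n\to1$. Step 2 returns $\operatorname{sign}(\xi)$, whose loss tends to zero.

If $\zeta<\infty$, then (P1) and Gaussian concentration show that the top eigenvalue of $S_W$ is $\varphi(\zeta_W)+o_P(1)$, uniformly in $W$. Hence $\omega\to\varphi(\zeta)$. If $\zeta\le1$, the output is constant and the loss tends to $R(0)=R(\gamma(\lambda))$.

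Suppose $1<\zeta<\infty$. The selected $\zeta_W$ then tends to $\zeta$, but the selection depends on the noise. To handle this, let $\mathcal G$ be the set of matrices $G$ with $\|G\|_2\le3$ for which the conclusions of (P1) and (P2) for $\zeta xx^\top/n+G$ hold within $\epsilon_p$, up to iteration $T$. If $\epsilon_p\to0$ slowly enough, $\mathcal G$ has GOE measure at least $1/2$. By Gaussian isoperimetry, each $G_W$ is within Frobenius distance $n^{-1/4}$ of $\mathcal G$, except with probability $e^{-\sqrt n/4}$. A union bound gives a matrix $G^*\in\mathcal G$ with
$$\|S-\zeta xx^\top/n-G^*\|_2=o_P(1).$$
The spectral gap now yields
$$\langle\xi,x\rangle^2/n\to1-\zeta^{-2}. \tag{S.1}$$

Replacing $\xi$ by $-\xi$ replaces $\hat\varpi$ by $1/\hat\varpi$ and flips the output, so assume $\langle\xi,x\rangle\ge0$. Then $\hat\lambda\to\zeta^2$, and $\hat\varpi\to\varpi$ by (P5). The function $F$ is a scaled and shifted logistic function. So $F$ and $F'$ are bounded and Lipschitz in $v$, and continuous in $(\gamma,\varpi)$ uniformly in $v$. By induction on $k\le T$, the iterates differ by $o_P(\sqrt n)$ from those for $\zeta xx^\top/n+G^*$ with the true parameters.

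The three possible outputs therefore behave as follows.

- Step 5 has loss tending to $R(\gamma_T(\zeta^2))$. This is at most $R(0)$, and at most $R(\gamma_T(\lambda))$ if $\lambda>1$.
- The output $\operatorname{sign}(\xi)$ is used only if $\varphi(\zeta)\ge T$. By (S.1) its loss is at most $C/T^2+o_P(1)$.
- The constant output has loss tending to $R(0)$. It is used only if $\varphi(\zeta)\le2+1/T$, which fails for $\lambda>1$ and large $T$.

Letting $T\to\infty$ completes the proof. ∎

## S4 Proof of Theorem 3

Given $x$ and the first copy, the second copy has $X^\top\xi\sim N(a\mu,I)$. Here $a^2=\eta\varpi\langle\xi,x\rangle^2$, and $\eta$ is the share of that copy.

(i) If $nb\tau^2<\sqrt{\log p}$, then $\mathcal H_p(2\beta+\epsilon)=1$ eventually, and Lemma 2 gives the claim. Otherwise, by (2.3), the first copy has parameter $\lambda_p/J^2\to\infty$. The proof of Theorem 2 then gives $\langle\xi,x\rangle^2/n\to1$. So $E_g^2=(1+o_P(1))\,n\varpi\tau^2|I_g|$, and Lemma 2 applies.

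(ii) The proof of Theorem 2 shows that $\langle\xi,x\rangle^2/n$ is bounded away from zero in probability. By (2.3), $E_g^2\gtrsim p^{\beta-c_1}/J\gg\log p$, so Lemma 2 gives consistent signal recovery. The third copy has $\gamma\gtrsim J^{-1}\sqrt{p^{1-\alpha}/n}\gg1+\sqrt{m/n}$. Lemma 3 gives consistent clustering. ∎

## S5 Proof of Theorem 4

**Lemma 6.** *There is a prior on $\mathcal U$ under which $\nu=\sum_c\nu_c$, where the $\nu_c$ are independent, symmetric and supported on disjoint fixed sets. Moreover, with $K=\mathbb E\nu\nu^\top$,*
$$\|\nu_c\|^2\le a:=Cb\tau^2\log p,\qquad n\|K\|_F^2\sim\lambda_p,\qquad\max_j\mathbb P(j\in\mathcal S)\le Cp^{-\beta}.$$

*Proof.* Cut mode $t$ into $\lceil p_t^{1-\alpha-\beta}\rceil$ intervals of equal length, discarding the remainder, and keep $m$ of the resulting cells. Each cell will contain one block. Its position is uniform over a box of $N$ positions, leaving margins of order $b_t\log p$ to ensure separation. Then $N\sim p^{\alpha+\beta}\sim p/m$.

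Partition $[m]$ into groups $c$ of sizes between $\log p$ and $3\log p$. Let $\bar A_c$ be the mean of $A_g$ over $g\in c$, and let $\bar A=A/m$. For a uniformly random partition with these sizes,
$$\mathbb E\|\bar A_c-\bar A\|^2\le\max_g\|A_g\|^2/\log p=o(\|\bar A\|^2).$$
So we may fix a partition with $\sum_c|c|\,\|\bar A_c\|^2\sim m\|\bar A\|^2$.

Give each group its own $|c|$ cells, and assign its blocks to them by a uniform permutation. Take all permutations, positions and signs independent, with uniform signs. Let $\nu_c$ be the part of $\nu$ from group $c$.

The signs make $K$ block diagonal over cells. The difference of two independent positions takes each value $u$ with $|u_t|\le C_0b_t$ with probability $(1+o(1))/N$. Also
$$\sum_u\langle h_g,h_{g'}(\cdot-u)\rangle^2=\langle A_g,A_{g'}\rangle.$$
So a cell of group $c$ contributes $(1+o(1))\varpi^2\|\bar A_c\|^2/N$ to $\|K\|_F^2$. Summing gives $\|K\|_F^2\sim\varpi^2\|A\|^2/p$. The other claims are immediate. ∎

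*Proof of (i).* Use this prior, and write $K_c=\mathbb E\nu_c\nu_c^\top$. By (2.3), $na\to0$. Since $\|K\|_2\le a$, we have $\delta_K\to0$. The sum $\nu^\top K\nu=\sum_c\nu_c^\top K_c\nu_c$ has independent terms in $[0,a^2]$ and mean $\|K\|_F^2$. Hence $\zeta_K\to\sqrt\lambda$ in $L^2$. All second moments are polynomially bounded, so Lemma 4 gives, for $S=S_K$,
$$\mathbb E\|S-\sqrt\lambda\,xx^\top/n-G\|_2\to0. \tag{S.2}$$
Both $\mathcal E_z/n$ and $\Lambda_z/n$ are Lipschitz in $Y$ for the operator norm, so (P3) transfers to $S$.

*Step 1: an upper bound on the information.* With $\mathbb P_0$ the law of $Z$,
$$I(x;X)=\mathbb E\,\mathrm{KL}(\mathbb P_{X|x}\|\mathbb P_0)-\mathrm{KL}(\mathbb P_X\|\mathbb P_0).$$
Given $x$, only $X^\top x/\|x\|=\|x\|\nu+N(0,I)$ differs from noise, and its law is a product over groups.

Let $L_\sigma$ be the density of $\sqrt\sigma\nu_c+N(0,I)$ with respect to $N(0,I)$, and let $\nu_c'$ be an independent copy of $\nu_c$. Symmetry and $na\to0$ give, uniformly in $c$ and $\sigma\le Cn$,
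$$\|L_\sigma-1\|_{L^2}^2=\mathbb E\cosh(\sigma\langle\nu_c,\nu_c'\rangle)-1\sim\sigma^2\|K_c\|_F^2/2=o(1).$$
The function $L_\sigma$ is the image of $L_{3\sigma}$ under the Ornstein–Uhlenbeck operator with correlation $3^{-1/2}$. Hypercontractivity gives
$$\|L_\sigma-1\|_{L^4}\le\|L_{3\sigma}-1\|_{L^2}\le4\|L_\sigma-1\|_{L^2}.$$
Since $y\log y-y+1\le(y-1)^2/2+|y-1|^3/2$, the group contributes at most $(1+o(1))\sigma^2\|K_c\|_F^2/4$ to the divergence. Taking $\sigma=\|x\|^2$ and summing, the first term is at most $n\lambda/4+o(n)$.

Under $\mathbb P_0$, $x'^\top Sx'$ is a centred Gaussian quadratic form. As $\delta_K\to0$, its moment generating function gives, uniformly in $x'$,
$$\log\mathbb E_0\exp(\sqrt\lambda\,x'^\top Sx'/2)\sim\lambda\|x'\|^4/(4n).$$
So $\log\mathbb E_0e^{\Lambda_\lambda(S)}=o(n)$. The Donsker–Varadhan inequality and (P3) give $\mathrm{KL}(\mathbb P_X\|\mathbb P_0)\ge n\Lambda(\lambda)-o(n)$. Hence
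$$I(x;X)\le n\{\lambda/4-\Lambda(\lambda)\}+o(n). \tag{S.3}$$

*Step 2: the posterior second moment.* Let $Y=\sqrt\epsilon\,xx^\top/n+G'$, with an independent GOE matrix $G'$, and put $z=\lambda+\epsilon$. The matrix $S'=(\sqrt\lambda S+\sqrt\epsilon Y)/\sqrt z$ satisfies (S.2) with $z$ in place of $\lambda$. The variational lower bound on mutual information gives
$$I(x;X,Y)\ge\mathbb E\{\mathcal E_z(x,S')-\Lambda_z(S')\}=n\{z/4-\Lambda(z)\}+o(n).$$

Let $M=\mathbb E(xx^\top\mid X)$. Comparing the law of $Y$ given $x$ with that of $\sqrt\epsilon M/n+G'$ gives
$$I(x;Y\mid X)\le\frac{\epsilon}{4n}\mathbb E\|xx^\top-M\|_F^2=\frac{n\epsilon}4\Big(1-\frac{\mathbb E\|M\|_F^2}{n^2}+o(1)\Big).$$
Combine these bounds with (S.3), and let $p\to\infty$ and then $\epsilon\to0$. By Lemma 1 and the envelope theorem, $4\Lambda'(\lambda)=Q_*^2$, where $Q_*=Q(\gamma(\lambda))$. Therefore
$$\limsup\mathbb E\|M\|_F^2/n^2\le Q_*^2. \tag{S.4}$$

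*Step 3: the Hamming risk.* Write $\ell=\bar\ell\,\mathbf 1+\sigma x$, where $\bar\ell=\mathbb E\ell_1$ and $\sigma^2=\operatorname{Var}\ell_1$. An estimator $v\in\{\pm1\}^n$ has loss $(1-|\langle v,\ell\rangle|/n)/2$.

If $\lambda\le1$, then $Q_*=0$ and $\mathbb E\langle v,x\rangle^2\le n\mathbb E\|M\|_F=o(n^2)$. So the risk is at least $(1-|\bar\ell|)/2-o(1)=R(0)-o(1)$.

If $\lambda>1$, let $u$ be the $T$th AMP iterate computed from $S$ with the true parameters. Sign the initial eigenvector as in the PCA step, and put $Q_T=Q(\gamma_T)$. As in Section S3, there is a sign $s$ such that the empirical law of $(x_i,su_i)$ converges to that of $(x_1,\mathbb E(x_1\mid y))$ at level $\gamma_T$. If $\varpi\ne1$, then $s=1$ with probability tending to 1, by (P5). In particular $\|u\|^2/n\to Q_T$ and $s\langle u,x\rangle/n\to Q_T$. By (S.4),
$$\mathbb E\|M-uu^\top\|_F^2=\mathbb E\{\|M\|_F^2-2\langle u,x\rangle^2+\|u\|^4\}\le n^2\{Q_*^2-Q_T^2+o(1)\}.$$

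Let $w$ be the component of $v$ orthogonal to $u$. Then
$$\mathbb E\langle w,x\rangle^2=\mathbb E\,w^\top(M-uu^\top)w\le n\,\mathbb E\|M-uu^\top\|_F,$$
and $\langle v,x\rangle=s\langle v,u\rangle+\langle w,x\rangle+o_P(n)$. Consequently
$$|\langle v,\ell\rangle|\le\|\bar\ell\,\mathbf 1+\sigma su\|_1+|\langle w,x\rangle|+o_P(n).$$
The first term, divided by $n$, tends to $\mathbb E|\mathbb E(\ell_1\mid y)|=1-2R(\gamma_T)$. The Bayes risk is thus at least $R(\gamma_T)-\frac12(Q_*^2-Q_T^2)^{1/4}-o(1)$. Let $T\to\infty$. ∎

*Proof of (ii).* For fixed $\mu$, the labels are independent given $X$. Hence any $v$ has
$$\mathbb E|\langle v,\ell\rangle|\le\mathbb E\|\mathbb E(\ell\mid X)\|_1+\sqrt n=n\{1-2R(\varpi\|\mu\|^2)\}+\sqrt n .$$

For signal recovery, reveal $x$. Put block $g$ in cell $g$ with positive sign, uniformly among $N_g\asymp p^\beta$ disjoint positions. The sufficient statistics for that cell are $N_g$ independent unit-variance normal variables. One has squared mean $\|x\|^2\varpi\tau^2|I_g|$, and the others have mean zero.

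If $n\varpi\tau^2|I_g|\le(2\beta-\epsilon)\log p$, then with probability tending to 1 the true position does not have the largest statistic. Its posterior probability is then at most $1/2$. The Bayes rule keeps only coordinates with posterior probability above $1/2$, so it misses $I_g$. Sum over these blocks. ∎

## S6 Proof of Theorem 5

Use the prior of Lemma 6. Put $\bar\lambda=n\|K\|_F^2$, which is eventually bounded away from 1 from below, and $\vartheta=\sqrt n\,a\le p^{-\epsilon/2}$. Let $D=\lfloor p^\delta\rfloor$. Constants in exponents of $D$ do not depend on $\delta$.

We apply (P4) and expand by the law of total cumulance, conditioning on the labels as in Even et al. (2025). First take $y=x_1x_2$. Then
$$\kappa(y,x_{i_1}\nu_{j_1},\dots,x_{i_d}\nu_{j_d})=\sum_\pi U_\pi(i)\,V_\pi(j).$$
The sum is over partitions $\pi$ of $[d]$. Here $V_\pi(j)=\prod_{B\in\pi}\kappa(\nu_{j_e}:e\in B)$, and $U_\pi(i)$ is the joint cumulant of $x_1x_2$ and the products $\prod_{e\in B}x_{i_e}$, $B\in\pi$. By symmetry of $\nu$, only partitions with even blocks contribute, so $d=2k$. The $d$th term in (P4) is at most
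$$\frac1{d!}\sum_{\pi,\pi'}\|U_\pi\|\,\|U_{\pi'}\|\,|\langle V_\pi,V_{\pi'}\rangle|. \tag{S.5}$$

*Step 1: the labels.* With $w=k-|\pi|$, we claim that for small $\delta$,
$$\|U_\pi\|^2\le C\,2^kk!\,n^{k-1}D^{Cw}. \tag{S.6}$$

Regard $x_1x_2$ as an extra block of two positions, with indices 1 and 2. Split each block into pairs, called edges, in a fixed way. At most $2w$ edges come from blocks of size greater than two.

Suppose $U_\pi(i)\ne0$. No index occurs exactly once, since $\mathbb Ex_i=0$. Also, the blocks cannot be divided into two families with no common index, since a joint cumulant of two independent families vanishes.

Link the two positions of every index that occurs exactly twice, and let $z$ be the number of unlinked positions. The edges and links form disjoint cycles and $z/2$ paths, which we call strands. A cycle with no edge from a large block shares no index with the remaining blocks, so it must be the only strand. The number $c$ of strands therefore satisfies $c\le1+z/2+2w$.

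Expand the cumulant in moments, with coefficients $\pm(|\sigma|-1)!$ over partitions $\sigma$ of the blocks. A nonzero term keeps each strand in one part. Its product of moments is at most $C^z$, because $\mathbb Ex_i^2=1$ and $x_i$ is bounded. Hence $|U_\pi(i)|\le c^{c-1}C^z$.

To count the vectors $i$ with given $z$ and $c$, list the edges strand by strand, oriented along the strands. The following data determine which indices coincide.

- The order and orientation of the $k$ original edges: $2^kk!$ choices.
- The place of the extra edge. Its orientation can be fixed, and it can be listed first if its strand is a cycle. This costs a factor $D$ only when $z>0$.
- The cut points and types of the strands: at most $2^cD^{c-1}$ choices.
- The coincidences among unlinked positions: at most $z^z$ choices.

Each unlinked index occurs at least three times, so there are at most $k+1-z/6$ distinct indices. Two of them are prescribed, leaving at most $n^{k-1-z/6}$ choices of values. Thus
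$$\|U_\pi\|^2\le C\,2^kk!\,n^{k-1}\sum_{z\ge0}D^{C(z+w)}n^{-z/6},$$
which gives (S.6).

*Step 2: the features.* The inner product $\langle V_\pi,V_{\pi'}\rangle$ factorizes over the blocks of the join $\pi\vee\pi'$, which we call components. A component of size two contributes exactly $\|K\|_F^2=\bar\lambda/n$. Call such a component ordinary.

Consider a component of size $s\ge4$. Mixed cumulants of different groups vanish, so all its coordinates lie in one group $c$. Expand the cumulants in moments; the coefficients have total absolute value at most $s^{2s}$. After summing over coordinates, each term is the expectation of a product of $s$ inner products between independent copies of $\nu_c$.

Bound $s-2$ of these inner products by $a$, and apply the Cauchy–Schwarz inequality to the other two. This gives $a^{s-2}\|K_c\|_F^2$. Summing over $c$, the component contributes at most
$$s^{2s}a^{s-2}\|K\|_F^2\le(D^2\vartheta^{1/2})^s\,n^{-s/2}. \tag{S.7}$$

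*Step 3: summation.* Suppose $(\pi,\pi')$ has $r$ ordinary components and $s=d-2r$ other elements. There are at most $d!\,D^{Cs}/(2^rr!)$ such pairs. Both partitions have $w\le s/2$, and $2^kk!\le2^rr!\,D^{s/2}$. By (S.5)–(S.7), the sum in (P4) is at most
$$\frac Cn\sum_{r,s\ge0}\bar\lambda^r(D^C\vartheta^{1/2})^s\le\frac{2C}{n(1-\bar\lambda)}$$
when $\delta$ is small enough. This proves the first inequality.

*Step 4: signal recovery.* Let $y=\mathbb 1\{j\in\mathcal S\}$. It is an even function of a single $\nu_c$, or is identically zero. The term $d=0$ in (P4) is $(\mathbb Ey)^2$.

For $d>0$, the variable $y$ must join one block of $\pi$, since otherwise it contributes a constant to the outer cumulant. Call that block marked. Its cumulant in $V_\pi$ includes $y$, and still vanishes if the block is odd. The cumulant $U_\pi$ no longer includes $x_1x_2$, so Step 1 gives (S.6) with $n^k$ in place of $n^{k-1}$.

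Count marked components as non-ordinary. Such a component involves only the group of $j$. Bound all its inner products by $a$, and note that the marks of $\pi$ and $\pi'$ involve independent copies. If it has size $s$ and $l\in\{1,2\}$ marks, it contributes at most
$$(s+1)^{2s+2}a^s(\mathbb Ey)^l\le(D^C\vartheta^{1/2})^sn^{-s/2}(\mathbb Ey)^l.$$
There are two marks in total, and their choice is absorbed in $D^{Cs}$. Step 3 now bounds the sum in (P4) by $C(\mathbb Ey)^2$. Hence
$$\mathbb E(f_j-y)^2\ge\mathbb Ey-C(\mathbb Ey)^2\ge(1-Cp^{-\beta})\,\mathbb Ey.$$
Summing over $j$ completes the proof. ∎

## S7 Proofs of Corollary 1 and Theorem 6

Parts (a), (b) and (c) of Corollary 1 combine Theorems 2 and 4(i), Theorems 3(i) and 4(ii), and Theorems 3(ii) and 5, respectively. In (d), $m\le p^{-\epsilon}\sqrt n$ for some $\epsilon>0$, so $\sqrt n\,b\tau^2\gtrsim p^\epsilon$ and Theorems 1 and 4(ii) apply. Part (e) follows from Theorems 1–5, since for $\tau=p^{-r}$,
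$$\lambda_p\asymp p^{1+\theta+\alpha-2\beta-4r},\quad \sqrt n\,b\tau^2\asymp p^{\theta/2+\alpha-2r},\quad nb\tau^2\asymp p^{\theta+\alpha-2r},\quad\|\mu\|^2\asymp p^{1-\beta-2r}.\qquad∎$$

For general shapes, $A$ is supported on $O(b)$ points, $0\le A\le A(0)\asymp mb\tau^2$, and $\sum_uA(u)\asymp mb^2\tau^2$. Hence $\|A\|^2\asymp m^2b^3\tau^4$ and $\max_g\|A_g\|\le C\|\bar A\|$. These facts and the support bounds are all that Lemma 6 uses, so Theorems 4(i) and 5 hold.

In Lemma 5, the box shape was used only to discard high frequencies. When all frequencies are allowed, the same proof gives $\max_W\zeta_W^2\ge(1-\epsilon_J)\lambda_p$ for large $p$, where $\epsilon_J\to0$ as $J\to\infty$. The family has $p^{O(J)}$ members, so the union bounds in Section S3 remain valid. Continuity of $R(\gamma(\cdot))$ on $(1,\infty]$ gives Theorem 6 for $\lambda>1$. For $\lambda\le1$, the bound $R(0)$ holds for any $J$. ∎
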